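# Width and Conditioning of Deep Equilibrium Models on Affine Fixed-Point Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Fang and Lin showed that a ReLU deep equilibrium model (DEQ) of width $O(1/\varepsilon)$ approximates the solution of one scalar fixed-point equation to accuracy $\varepsilon$, however small its contraction gap $\delta$. We determine how far this result improves and how far it extends. (1) For their function, the least width is $(\frac12+o(1))\log_2(1/\varepsilon)$, uniformly in $\delta$. (2) Consider equations $\mathbf z=\mathbf M(\mathbf x)\mathbf z+\mathbf c(\mathbf x)$ in $n$ unknowns, with gap $\delta$, data affine in $\mathbf x\in[0,1]^d$, and solutions bounded by one. If $\mathbf M$ is symmetric, width $\mathrm{poly}(n,d)\log(1/\varepsilon)$ suffices, with no dependence on $\delta$. For fixed $n\ge4$ and $d\ge2$, the worst-case width is $\Theta(\log(1/\varepsilon)+\Lambda)$, where $\Lambda$ is $0$ for symmetric matrices, $\log\log(1/\delta)$ for substochastic matrices, and $\log(1/\delta)$ for general contractions. The upper bounds use weights in $[-1,1]$ and exact real arithmetic; the lower bounds allow arbitrary weights. (3) At fixed dimensions and fixed accuracy $\varepsilon\le1/8$, feedforward networks with bounded weights and unrestricted depth need $\Theta(\log(1/\delta))$ neurons in the worst case of each class. The size advantage of bounded-weight DEQs is thus unbounded in the first class, exponential in the second, and at most a constant factor in the third.

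## 1 Introduction

A deep equilibrium model (DEQ) [1] takes the fixed point of a single layer as its features. One may therefore expect DEQs to be well suited to targets that are themselves fixed points. Wu et al. [2, Theorem 2] gave evidence for this with the steep function

$$g(\mathbf x)=\frac{\delta x_1}{2(1+\delta-x_1)},\qquad\text{which solves}\qquad z=(x_1-\delta)z+\tfrac12\delta x_1. \tag{1}$$

For $\delta=2^{-d}$, they approximate $g$ uniformly to accuracy $\varepsilon$ by a DEQ whose width and weights are $O(1/\varepsilon)$. A feedforward neural network (FNN) of bounded depth and suitably bounded width needs exponentially large weights.

The notable feature of this bound is that $\delta$ does not occur in it. The usual perturbation bound for fixed points loses a factor $1/\delta$, and [2] avoids the loss by a monotonicity argument in one variable. Yet the problem that motivates (1) is an $n$-dimensional quadratic minimization whose Hessian depends on the input [2, Eq. (4)]. It is not clear whether independence from $\delta$ survives in that setting, or for other fixed-point equations. We answer both questions for affine data, with the following results.

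1. For the function (1), the least width of a DEQ is $\frac12\log(1/\varepsilon)$ up to an additive $O(\log\log(1/\varepsilon))$. This improves the bound of [2] exponentially and identifies the leading constant (Theorem 1).
2. Independence from $\delta$ holds for every positive definite quadratic problem with affine data on the cube and bounded solution, at width polynomial in both dimensions. It fails without symmetry. For fixed $n\ge4$ and $d\ge2$, the worst-case cost of the gap is $\Theta(\log\log(1/\delta))$ for Markov chains and $\Theta(\log(1/\delta))$ for general contractions (Theorem 2).
3. At fixed dimensions and accuracy, bounded-weight FNNs of unrestricted depth pay $\Theta(\log(1/\delta))$ in all three classes (Proposition 1). So the advantage found in [2] depends on the structure of the equation, and it disappears for worst-case contractions.

The main technical step is a perturbation inequality for positive definite systems that contains no condition number (Lemma 3). It shows that linear comparisons can round the input to a point with almost the same solution, using a number of bits independent of $\delta$.

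**Notations.** We write $\sigma(t)=\max(t,0)$ and $\log=\log_2$. The norm $\|\cdot\|_p$ is the $\ell^p$ norm or its induced matrix norm, and $\|\cdot\|_*$ is the nuclear norm. An $\varepsilon$-approximation has error at most $\varepsilon$ everywhere on $[0,1]^d$.

## 2 Related Works

**Expressivity of DEQs.** Implicit networks contain FNNs as a special case [1, 3]. The closest work to ours is [2], which also bounds the number of linear regions of a width-$m$ DEQ by $2^m$. Our lower bounds use this count. Liu et al. [4] characterize the fixed-point maps of a class of regular operators as the locally Lipschitz maps. Their characterization is nonparametric and gives no width bounds.

**Networks for Rational Functions and Linear Systems.** Building on Yarotsky [5], Telgarsky [6] approximates a rational function with denominator at least $2^{-k}$ by an FNN whose size is polynomial in $k$ and $\log(1/\varepsilon)$. Kutyniok et al. [7] and Dörich et al. [8] emulate solvers for linear systems, with sizes that depend on the conditioning. Uniform bounds are known for particular differential equations. Opschoor et al. [9] treat singular perturbations in one dimension. Cohen et al. [10] construct linear reduced models for high-contrast diffusion, with rates that deteriorate with the number of parameters. We know of no earlier bound that is independent of the conditioning and polynomial in the dimensions for arbitrary affine positive definite families, nor of the matching bounds in Theorem 2.

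**Tools from Optimization and Approximation.** Our rounding procedure is in the spirit of weight-independent methods for least squares and linear programming [11, 12], and of rescaling by circuit ratios [13]. It uses column pivoting [14], a Bernstein inequality of Borwein and Erdélyi [15], and the division-free determinant of Mahajan and Vinay [16]. Taking a median of shifted networks to obtain uniform error is an idea of Lu et al. [17]. The damping of an equilibrium layer follows [18, 19]. Theorem 1 uses a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [20].

## 3 Preliminaries of DEQ

A DEQ of width $m$ computes

$$\mathbf h=\sigma(\mathbf W\mathbf h+\mathbf U\mathbf x+\mathbf b),\qquad N(\mathbf x)=\mathbf a^T\mathbf h,\qquad \mathbf h\in\mathbb R^m.$$

It is *well-posed* if $\mathbf h$ exists and is unique for every $\mathbf x\in[0,1]^d$. It has *unit weights* if all entries of $\mathbf W,\mathbf U,\mathbf b,\mathbf a$ lie in $[-1,1]$.

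In an FNN, each neuron applies $\sigma$ to an affine function of the input and all earlier neurons. The output is an affine function of the same quantities. Thus any depth and any skip connections are allowed.

**Definition 1.** Let $0<\delta\le1/2$. An *affine $\delta$-contraction* is an equation

$$\mathbf z=\mathbf M(\mathbf x)\mathbf z+\mathbf c(\mathbf x),\qquad \mathbf z\in\mathbb R^n,\quad \mathbf x\in[0,1]^d,$$

with the following properties. The maps $\mathbf M$ and $\mathbf c$ are affine. For some $p\in\{2,\infty\}$, we have $\|\mathbf M(\mathbf x)\|_p\le1-\delta$ throughout the cube. The solution satisfies $\|\mathbf z(\mathbf x)\|_\infty\le1$. The *target* is $f(\mathbf x)=z_1(\mathbf x)$.

The equation is *symmetric* if $p=2$ and every $\mathbf M(\mathbf x)$ is symmetric. It is *Markov* if $p=\infty$ and every $\mathbf M(\mathbf x)$ is entrywise nonnegative. The *general* class has no further restriction.

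We write $\mathbf A(\mathbf x)=\mathbf I-\mathbf M(\mathbf x)$. Symmetric equations are the optimality conditions of $\min_{\mathbf z}\frac12\mathbf z^T\mathbf A(\mathbf x)\mathbf z-\mathbf c(\mathbf x)^T\mathbf z$, and (1) is an example. Markov equations define the values of discounted Markov chains.

## 4 Optimal Width and Separation

### 4.1 Optimal Width for the Steep Function

**Theorem 1.** *Let $0<\delta\le1$ and $0<\varepsilon\le1/4$, and let $g$ be as in (1).*

*A. Every well-posed DEQ that $\varepsilon$-approximates $g$ has width at least $\frac12\log(1/\varepsilon)-4$.*

*B. Some well-posed DEQ with unit weights $\varepsilon$-approximates $g$ and has width at most*
$$\tfrac12\log(1/\varepsilon)+\log\ln(1/\varepsilon)+4.$$
*Its fixed-point iteration converges from every initial state.*

Up to an affine change of variables, the graph of $g$ is the hyperbola $uy=1$. One neuron can reflect this curve onto itself, doubling the number of linear pieces in an approximation. The reflection acts on the output $y$ as well as the input $u$, and the equilibrium equation makes $y$ available.

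### 4.2 Separation on Fixed-Point Equations

Set $\Lambda(\delta)=0$ for the symmetric class, $\Lambda(\delta)=\log\log(1/\delta)$ for the Markov class, and $\Lambda(\delta)=\log(1/\delta)$ for the general class.

**Theorem 2.** *Let $0<\varepsilon\le1/8$ and $0<\delta\le1/2$.*

*A. There is an absolute constant $C$ such that the target of every affine $\delta$-contraction is $\varepsilon$-approximated by a DEQ with unit weights, $\|\mathbf W\|_2<1$, and width at most*
$$(2nd)^C\big(\log(1/\varepsilon)+\Lambda(\delta)\big).$$
*The symmetric bound requires only that $\mathbf A,\mathbf c$ be affine, that $\mathbf A(\mathbf x)$ be symmetric positive definite on the cube, and that $|f|\le1$.*

*B. Let $n\ge4$ and $d\ge2$, and consider well-posed DEQs with arbitrary weights. Each class contains a target whose $\varepsilon$-approximation requires width at least $\frac12\log(1/\varepsilon)-4$. Some Markov target requires width at least $\log\log(1/\delta)-3$. Some general target requires width at least $\frac14\log(1/\delta)-3$.*

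For fixed $n\ge4$ and $d\ge2$, the worst-case width in each class is therefore $\Theta(\log(1/\varepsilon)+\Lambda(\delta))$. Bounded-weight FNNs do not distinguish between the classes.

**Proposition 1.** *Fix $n,d\ge1$, $0<\varepsilon\le1/8$ and $R\ge1$. In each class, the worst-case number of neurons needed for $\varepsilon$-approximation by an FNN with weights and biases in $[-R,R]$ is $\Theta(\log(1/\delta))$ as $\delta\to0$.*

For fixed $n\ge4$, $d\ge2$ and $\varepsilon\le1/8$, the worst-case sizes compare as follows.

| Class | DEQ, unit or arbitrary weights | FNN, bounded weights, any depth |
|---|---|---|
| Symmetric | $\Theta(1)$ | $\Theta(\log(1/\delta))$ |
| Markov | $\Theta(\log\log(1/\delta))$ | $\Theta(\log(1/\delta))$ |
| General | $\Theta(\log(1/\delta))$ | $\Theta(\log(1/\delta))$ |

**Remark 1.** As in [2], the separation concerns weight magnitude. The DEQs of Theorem 2 come from FNNs with large weights, which we replace by self-loops. So the upper bounds also hold for FNNs with unrestricted weights. We assume exact arithmetic and do not bound the number of solver iterations.

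**Remark 2.** The symmetric bound needs its other hypotheses too. A width of $\Omega(\log(1/\delta))$ can be necessary if $\mathbf A$ is quadratic in $\mathbf x$, or if the cube is replaced by a curved convex domain. Both examples are in Appendix A.2.

### 4.3 Proof Sketch of A. in Theorem 2

A ReLU network cannot multiply two real variables exactly, and approximate multiplication costs $\log(1/\delta)$ neurons when errors are amplified by $1/\delta$. We therefore use only operations that can be made exact.

A *switching program* is a straight-line program on real registers with input $\mathbf x$. Each instruction forms one of:

- a combination $\alpha u+\alpha'v+\alpha''$ with fixed real constants;
- a bit $\mathbf 1[u>0]$;
- a product $\beta u$, where $\beta$ is a bit.

**Lemma 1.** *Let $f$ be continuous on $[0,1]^d$. Suppose a switching program of length $L$ has error at most $\varepsilon/2$ on the cube outside finitely many hyperplanes. Then a DEQ of width $O(dL+d^2)$, with unit weights and $\|\mathbf W\|_2<1$, $\varepsilon$-approximates $f$.*

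Such a program can evaluate Cramer's rule exactly at any point described by its bits. The task is to round $\mathbf x$ with few bits while nearly preserving $f(\mathbf x)$.

Triangulate the cube, and let $\mathbf v_0,\dots,\mathbf v_d$ be the vertices of a simplex containing $\mathbf x$. Put $\mathbf A_i=\mathbf A(\mathbf v_i)$ and $\mathbf c_i=\mathbf c(\mathbf v_i)$. For $\boldsymbol\mu\in(0,\infty)^{d+1}$, define

$$F(\boldsymbol\mu)=\Big[\Big(\sum_i\mu_i\mathbf A_i\Big)^{-1}\sum_i\mu_i\mathbf c_i\Big]_1=f\Big(\frac{\sum_i\mu_i\mathbf v_i}{\sum_i\mu_i}\Big). \tag{2}$$

Then $|F|\le1$, and $F$ is homogeneous of degree zero. The three classes correspond to three coordinate systems in which $F$ is Lipschitz.

**Lemma 2.** *Let $\boldsymbol\lambda,\boldsymbol\mu$ be positive. In the general class, if $\sum_i\lambda_i=1$, then*
$$|F(\boldsymbol\lambda)-F(\boldsymbol\mu)|\le\frac{4n}{\delta}\|\boldsymbol\lambda-\boldsymbol\mu\|_1.$$
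*In the Markov class, without any normalization,*
$$|F(\boldsymbol\lambda)-F(\boldsymbol\mu)|\le3n^2\sum_i|\ln(\lambda_i/\mu_i)|.$$

Fixed-point rounding thus suffices in general, and floating-point rounding suffices for Markov equations.

In the symmetric class we cannot afford even the exponents of the $\lambda_i$. Instead, decompose the matrices into rank-one terms:

$$\Delta\mathbf A_i=\sum_{e:\,i(e)=i}w_e\mathbf a_e\mathbf a_e^T,\qquad \Delta>0,\quad w_e>0. \tag{3}$$

Here $e$ ranges over a finite set $E$, and $i(e)$ records the matrix to which the term belongs. Let $\mathbf V(\boldsymbol\mu)$ have columns $\sqrt{\mu_{i(e)}w_e}\,\mathbf a_e$. For a basis $\mathcal B=(e_1,\dots,e_n)$ of columns, define the *tableau* $\mathbf T(\boldsymbol\mu)=\mathbf V_{\mathcal B}(\boldsymbol\mu)^{-1}\mathbf V(\boldsymbol\mu)$.

**Lemma 3.** *Suppose that the $\mathbf A_i$ are symmetric positive definite and $|F|\le1$. For every basis and all positive $\boldsymbol\lambda,\boldsymbol\mu$,*
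$$|F(\boldsymbol\lambda)-F(\boldsymbol\mu)|\le2\sum_{j,e}|T_{je}(\boldsymbol\lambda)-T_{je}(\boldsymbol\mu)|.$$

Pivoting finds a basis in which the tableau is bounded by $2^n$. Each $T_{je}^2$ is a ratio of linear functions of the barycentric coordinates, so long division measures it with $O(n+\log(nd/\varepsilon))$ bits. A shortest-path computation then recovers a point consistent with all the measurements.

## 5 Conclusions

Independence from the contraction gap holds for all affine positive definite problems with bounded solutions on the cube. Its failure for Markov and general contractions is now quantified up to constant factors in fixed dimensions. We have not determined the best polynomial dependence on $n$ and $d$, or whether the additive term $\log\ln(1/\varepsilon)$ in Theorem 1 is necessary. Our results concern representation and make no claim about training.

## A Proofs

### A.1 Proofs in Subsection 4.1

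All lower bounds for DEQs use the following form of the region count.

**Lemma 4.** *Let a well-posed DEQ of width $m$ approximate $f$ within $\varepsilon$ on a convex domain. Let $X$ be a subset of the domain such that all distinct $\mathbf x,\mathbf x'\in X$ satisfy*
$$\Big|f(\mathbf x)+f(\mathbf x')-2f\Big(\frac{\mathbf x+\mathbf x'}2\Big)\Big|>4\varepsilon.$$
*Then $|X|\le2^m$.*

*Proof.* Otherwise two points of $X$ have the same set of positive preactivations. The average of their equilibria is then an equilibrium at their midpoint. By uniqueness, $N(\mathbf x)+N(\mathbf x')=2N((\mathbf x+\mathbf x')/2)$, which contradicts the hypothesis. □

*Proof of Theorem 1.* Put $u=(1+\delta-x_1)/\delta$, so that
$$g=\frac{1+\delta}{2u}-\frac\delta2,\qquad u\in[1,1+1/\delta].$$

**Lower bound.** For $u,u'\in[1,2]$,
$$\frac1u+\frac1{u'}-\frac4{u+u'}=\frac{(u-u')^2}{uu'(u+u')}\ge\frac{(u-u')^2}{16}. \tag{4}$$
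Apply Lemma 4 to $2^m+1$ equally spaced values of $u$ in $[1,2]$. It gives $4^{-m}/32\le4\varepsilon$, hence $m\ge\frac12\log(1/\varepsilon)-\frac72$.

**Folding the hyperbola.** Set
$$K=1/\varepsilon,\qquad r=\lceil\tfrac12\log K+\log\ln K\rceil,\qquad \kappa_j=2^{-j-1}\ln K.$$
Then $4\kappa_r^2\le\varepsilon$ and $\sum_{j=1}^r\kappa_j<\frac12\ln K$. Let $h_0=\sigma(u-K)$ and $\bar u=u-h_0=\min(u,K)$.

For $y\ge0$, start from $(\alpha_0,\beta_0)=(\bar u/\sqrt K,\ y\sqrt K)$. For $1\le j\le r$, define
$$h_j=\sigma(\alpha_{j-1}-\beta_{j-1}),\qquad \alpha_j=e^{-\kappa_j}(\beta_{j-1}+h_j),\qquad \beta_j=e^{\kappa_j}(\alpha_{j-1}-h_j).$$
The two expressions in parentheses are the maximum and minimum of $\alpha_{j-1},\beta_{j-1}$. Put $G(y)=(\alpha_r+\beta_r)/2$.

Each step is monotone in both coordinates. It multiplies an increment of their sum by at least $e^{-\kappa_j}$. Hence $G$ has slope at least $1/2$.

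For $y>0$, put $t_j=\frac12\ln(\alpha_j/\beta_j)$. We have $\alpha_j\beta_j=\bar uy$ and $t_j=|t_{j-1}|-\kappa_j$, so
$$G(y)=\sqrt{\bar uy}\,\cosh t_r.$$
In particular, $G(1/\bar u)\ge1$. Now take $y=e^{-2s}/\bar u$ with $s=2\kappa_r^2\le\kappa_r$. Then $|t_0|\le2\kappa_1+s$, and induction gives $|t_j|\le\kappa_j+s$. Therefore
$$G(y)\le e^{-s}\cosh(2\kappa_r)\le1.$$

The unique solution $y^*$ of $G(y)=1$ thus lies in $[(1-\varepsilon)/\bar u,\ 1/\bar u]$. If $u\le K$, this gives $|y^*-1/u|\le\varepsilon$. If $u>K$, the same bound holds because both numbers lie in $(0,\varepsilon]$.

**The DEQ.** Use the neurons $h_0,\dots,h_r$ and two more:
$$y=\sigma\big(y+\gamma(1-\tfrac12(\alpha_r+\beta_r))\big),\qquad o=\sigma\big(\tfrac{1+\delta}2y-\tfrac\delta2\big).$$
Here $\gamma>0$, and each $\alpha_j,\beta_j$ is expanded as an affine function of $x_1,y,h_0,\dots,h_j$. Since $G(0)<1$, the unique equilibrium has $y=y^*$. Since $g\ge0$, the output $o$ is within $\varepsilon$ of $g$. The width is $r+3$.

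Replace $h_j$ by $\theta^{j+1}h_j$, using positive homogeneity. For small $\theta>0$, all weights and biases entering these neurons lie in $[-1,1]$. The coefficient of $y$ in the expansion of $\alpha_r+\beta_r$ is positive. So for small $\gamma$, the weights and bias entering $y$ also lie in $[-1,1]$.

**Convergence.** Update all neurons simultaneously. For $t\ge r+1$, the iteration has the form
$$y^{t+1}=\sigma\big(y^t+\gamma(1-\Phi(y^t,\dots,y^{t-r}))\big).$$
Here $\Phi(y,\dots,y)=G(y)$, and $\Phi$ is $L$-Lipschitz in the maximum norm for some $L\ge1$ independent of $\gamma$ and $\mathbf x$.

Let $t\ge2r+1$ and $E_t=\max_{t-2r\le s\le t}|y^s-y^*|$. For $t-r\le s<t$, we have $|y^{s+1}-y^s|\le\gamma LE_t$. Hence
$$|\Phi(y^t,\dots,y^{t-r})-G(y^t)|\le\gamma rL^2E_t.$$
The slopes of $G$ lie in $[1/2,L]$. For $\gamma\le1/(4rL^2)$, it follows that
$$|y^{t+1}-y^*|\le(1-\gamma/2)|y^t-y^*|+\gamma^2rL^2E_t\le(1-\gamma/4)E_t.$$
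Thus $y^t\to y^*$, and the remaining neurons converge as well. □

### A.2 Inapproximability Results in Subsection 4.2

*Proof of B. in Theorem 2.* The examples extend to larger $n$ by padding with zeros, and to larger $d$ by ignoring inputs.

**All three classes.** The equation $z=(1-\delta)x_1z+\delta$ is both symmetric and Markov. Its target is
$$f_0=1/u,\qquad u=\frac{1-(1-\delta)x_1}{\delta}\in[1,1/\delta]. \tag{5}$$
By (4) and Lemma 4, it requires width at least $\frac12\log(1/\varepsilon)-4$.

**The Markov class.** With $\rho=1-\delta$, take
$$\mathbf M(\mathbf x)=\rho\begin{pmatrix}1-x_1&x_1\\1-x_2&0\end{pmatrix},\qquad \mathbf c=\begin{pmatrix}\delta\\\delta\end{pmatrix}.$$
Then $\|\mathbf z\|_\infty\le1$, and elimination gives
$$f(\mathbf x)=\frac{\delta(1+\rho x_1)}{\delta(1+\rho x_1)+\rho^2x_1x_2}.$$
Writing $\xi=x_1x_2/\delta$, we obtain $1/(1+\xi)\le f\le1/(1+\xi/8)$.

Consider the points $(128^{-j},\,128^j\delta)$ for integers $0\le j\le\frac17\log(1/\delta)$. At each point, $\xi=1$ and $f\ge1/2$. At the midpoint of any two, $\xi\ge32$ and $f\le1/5$. Since $3/5>4\varepsilon$, Lemma 4 gives $2^m\ge\frac17\log(1/\delta)$.

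**The general class.** We may assume $\delta\le1/10$, since otherwise the claimed bound is negative. Put $\gamma=\sqrt{10\delta}$ and
$$\mathbf B=\begin{pmatrix}x_2&x_1\\x_1&1\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}\mathbf 0&\mathbf B\\-\mathbf B&\mathbf 0\end{pmatrix},\qquad \mathbf M=\mathbf I-\frac\gamma5(\gamma\mathbf I+\mathbf J),\qquad \mathbf c=\frac{\gamma^2}5\mathbf e_1.$$
The matrix $\mathbf J$ is skew-symmetric with $\|\mathbf J\|_2\le2$. Hence
$$\|\mathbf M\|_2^2\le(1-\gamma^2/5)^2+4\gamma^2/25\le1-\gamma^2/5\le(1-\delta)^2.$$
The solution $\mathbf z=\gamma(\gamma\mathbf I+\mathbf J)^{-1}\mathbf e_1$ has Euclidean norm at most one, and
$$f(\mathbf x)=\gamma^2\,\mathbf e_1^T(\gamma^2\mathbf I+\mathbf B^2)^{-1}\mathbf e_1.$$

At $\mathbf x=(t,t^2)$, the vector $(1,-t)$ is in the kernel of $\mathbf B$, so $f\ge1/(1+t^2)\ge1/2$. At the midpoint of $(t,t^2)$ and $(t',t'^2)$, we have $\det\mathbf B=(t-t')^2/4$. Both eigenvalues of $\mathbf B$ are then at least $(t-t')^2/8$. If $|t-t'|\ge4\sqrt\gamma$, it follows that $f\le1/5$ there.

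Lemma 4 now gives $2^m\ge1/(4\sqrt\gamma)$, and so $m\ge\frac14\log(1/\delta)-3$. □

*Examples for Remark 2.* The last target also solves the positive definite system $(\gamma^2\mathbf I+\mathbf B^2)\mathbf z=\gamma^2\mathbf e_1$, whose matrix is quadratic in $\mathbf x$.

Next, consider the convex domain $\{\mathbf x\in[0,1]^2:x_2\ge x_1^2\}$. On it, the system $(\gamma\mathbf I+\mathbf B)\mathbf z=\gamma\mathbf e_1$ is affine and positive definite, and $\|\mathbf z\|_2\le1$. The same argument with spacing $\sqrt{32\gamma}$ gives width $\Omega(\log(1/\gamma))$. After division by a constant, both systems are symmetric contractions whose gap is polynomial in $\gamma$.

### A.3 Proofs in Subsection 4.3

*Proof of Lemma 1.* Fixing all bits of the program makes every register an affine function of $\mathbf x$. Let $\mathcal F$ be the finite set of functions obtained from all bit assignments, together with functions defining the exceptional hyperplanes. Let $R$ bound their absolute values on the cube.

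**Shifts.** Choose $s\in(0,1)$ such that $|f((1-s)\mathbf x+s\mathbf p)-f(\mathbf x)|\le\varepsilon/2$ for all $\mathbf x,\mathbf p$ in the cube. For points $\mathbf p_0,\dots,\mathbf p_{2d}$ of the cube, put $\psi_j(\mathbf x)=(1-s)\mathbf x+s\mathbf p_j$.

Consider $d+1$ equations $\varphi_j(\psi_j(\mathbf x))=0$, with distinct indices $j$ and nonconstant $\varphi_j\in\mathcal F$. The gradients satisfy a nontrivial relation $\sum_j\nu_j\nabla\varphi_j=0$. A common solution therefore requires $\sum_j\nu_j\varphi_j(s\mathbf p_j)=0$, a nontrivial affine condition on the $\mathbf p_j$. Choose the points to avoid these finitely many conditions.

By compactness, there is $\eta>0$ with the following property. For every $\mathbf x$ in the cube, at least $d+1$ indices $j$ satisfy $|\varphi(\psi_j(\mathbf x))|\ge\eta$ for all nonconstant $\varphi\in\mathcal F$. Call these indices good. Decrease $\eta$ below every positive constant in $\mathcal F$.

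**An FNN.** Replace $\mathbf 1[u>0]$ and $\beta u$, respectively, by
$$\sigma(u/\eta)-\sigma(u/\eta-1),\qquad \sigma(u-R(1-\beta))-\sigma(-u-R(1-\beta)).$$
Run the resulting network on each $\psi_j(\mathbf x)$. For good $j$, induction on the instructions shows that it simulates the program exactly. Its output is then within $\varepsilon$ of $f(\mathbf x)$. Hence so is the median of the $2d+1$ outputs.

Sorting takes $O(d^2)$ neurons. Two further neurons hold the positive and negative parts of the median, so the output weights are $\pm1$. We obtain an equation $\mathbf h=\sigma(\mathbf W_0\mathbf h+\mathbf U_0\mathbf x+\mathbf b_0)$ with $\mathbf W_0$ strictly lower triangular.

**Unit weights.** For any positive diagonal matrix $\boldsymbol\Gamma$, the equations $\mathbf h=\sigma(\mathbf v)$ and $\mathbf h=\sigma(\mathbf h-\boldsymbol\Gamma(\mathbf h-\mathbf v))$ are equivalent. We may therefore use
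$$\mathbf W=\mathbf I-\boldsymbol\Gamma(\mathbf I-\mathbf W_0),\qquad \mathbf U=\boldsymbol\Gamma\mathbf U_0,\qquad \mathbf b=\boldsymbol\Gamma\mathbf b_0.$$
Take $\mathbf D=\mathrm{diag}(\theta,\theta^2,\dots)$ with $\theta>0$ so small that $\|\mathbf D\mathbf W_0\mathbf D^{-1}\|_2<1$. Then
$$\mathbf D^2(\mathbf I-\mathbf W_0)=\mathbf D(\mathbf I-\mathbf D\mathbf W_0\mathbf D^{-1})\mathbf D$$
has positive definite symmetric part. For $\boldsymbol\Gamma=\gamma\mathbf D^2$ with small $\gamma>0$, we get $\|\mathbf W\|_2<1$ and unit weights. □

*Proof of Lemma 2.* Let $\mathbf z,\mathbf z'$ be the solutions corresponding to $\boldsymbol\lambda,\boldsymbol\mu$. Since $\sum_i\mu_i(\mathbf c_i-\mathbf A_i\mathbf z')=0$ and $\mathbf c_i=\mathbf A_i\mathbf z(\mathbf v_i)$,
$$\Big(\sum_i\lambda_i\mathbf A_i\Big)(\mathbf z-\mathbf z')=\sum_i(\lambda_i-\mu_i)\mathbf A_i\big(\mathbf z(\mathbf v_i)-\mathbf z'\big).$$
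On the cube, $\|\mathbf A\|_\infty\le2\sqrt n$ and $\|\mathbf A^{-1}\|_\infty\le\sqrt n/\delta$. This proves the first inequality.

In the Markov class, write $F=P/Q$ by Cramer's rule, with $Q=\det\sum_i\mu_i\mathbf A_i$. Both polynomials have degree at most $n$. Expand $Q$ by multilinearity in the rows. Each resulting determinant has the form $\det(\mathbf I-\mathbf M')$ with $\|\mathbf M'\|_\infty<1$, and so is positive. Thus $Q$ has nonnegative coefficients.

Replace one $\mu_i$ by $t\mu_i$. For $0\le t\le1$, we have $|P(t)|\le Q(t)\le Q(1)$. Markov's inequality for polynomials on $[0,1]$ gives $|P'(1)|\le2n^2Q(1)$. Also $0\le Q'(1)\le nQ(1)$. Hence $|\mu_i\partial_iF|\le3n^2$, and integration in logarithmic coordinates proves the second inequality. □

The next lemma is a case of the Bernstein inequality in [15]. We include the classical zero-counting proof.

**Lemma 5.** *Let $\phi(t)=P(t)/\prod_{j=1}^n(t+r_j)$, where $r_j>0$ and $P$ is a real polynomial of degree at most $n$. If $|\phi|\le1$ on $(0,\infty)$, then*
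$$|\phi'(1)|\le\sum_j\frac{\sqrt{r_j}}{1+r_j}.$$

*Proof.* By scaling and taking a limit, assume $\sup|\phi|<1$. Put $G(s)=\phi(s^2)$ and $\theta(s)=2\sum_j\arctan(s/\sqrt{r_j})$. We have
$$e^{\mathrm i\theta(s)}=\prod_j\frac{(\sqrt{r_j}+\mathrm is)^2}{r_j+s^2}.$$
So for every real $\alpha$, the difference $\cos(\theta+\alpha)-G$ is a nonzero real polynomial of degree at most $2n$ divided by $\prod_j(r_j+s^2)$.

Suppose $|G'(1)|>\theta'(1)$. Choose $\alpha$ so that the cosine equals $G$ at $s=1$ and has a derivative of the same sign there. On the circle $\mathbb R\cup\{\infty\}$, the cosine takes the values $\pm1$ alternately at $2n$ points. The difference has a zero inside each of the $2n$ arcs between them.

At $s=1$, the difference crosses zero in the direction opposite to its overall sign change on that arc. This arc therefore contains at least three zeros. There are then at least $2n+1$ finite zeros, which is impossible. Thus $2|\phi'(1)|=|G'(1)|\le\theta'(1)$, as claimed. □

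*Proof of Lemma 3.* For $S\subseteq\{0,\dots,d\}$, write $\partial_SF=\sum_{i\in S}\mu_i\partial_iF$. We first prove that, at every positive $\boldsymbol\mu$,
$$|\partial_SF|\le\sum_{j,e}|T_{je}|\,\big|\mathbf 1_S(i(e))-\mathbf 1_S(i(e_j))\big|. \tag{6}$$
If $S$ is empty or full, the left side vanishes by homogeneity. Otherwise put $\mathbf H=\sum_{i\in S}\mu_i\mathbf A_i$ and $\mathbf H'=\sum_{i\notin S}\mu_i\mathbf A_i$.

Multiply the coordinates in $S$ by $t$. The denominator of $F$ becomes
$$\det(t\mathbf H+\mathbf H')=\det\mathbf H\prod_j(t+r_j),$$
where the $r_j>0$ are the eigenvalues of $\mathbf H^{-1}\mathbf H'$. The numerator has degree at most $n$. Lemma 5 gives
$$|\partial_SF|\le\sum_j\sqrt{g_j(1-g_j)},\qquad g_j=\frac1{1+r_j}. \tag{7}$$
The $g_j$ are the eigenvalues of $(\mathbf H+\mathbf H')^{-1}\mathbf H$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the common row space of $\mathbf V$ and $\mathbf T$. Let $\mathbf D$ be diagonal with entries $\mathbf 1_S(i(e))$. Since $\mathbf V\mathbf V^T=\Delta(\mathbf H+\mathbf H')$ and $\mathbf V\mathbf D\mathbf V^T=\Delta\mathbf H$, the nonzero eigenvalues of $\boldsymbol\Pi\mathbf D\boldsymbol\Pi$ are the $g_j$. For $\mathbf X=\boldsymbol\Pi\mathbf D(\mathbf I-\boldsymbol\Pi)$, we have
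$$\mathbf X\mathbf X^T=\boldsymbol\Pi\mathbf D\boldsymbol\Pi-(\boldsymbol\Pi\mathbf D\boldsymbol\Pi)^2.$$
The sum in (7) is therefore $\|\mathbf X\|_*$.

Let $\mathbf D_{\mathcal B}$ be the restriction of $\mathbf D$ to the basis, and put $\mathbf C=\mathbf T\mathbf D-\mathbf D_{\mathcal B}\mathbf T$. Since $\mathbf T(\mathbf I-\boldsymbol\Pi)=\mathbf 0$,
$$\mathbf X=\mathbf T^T(\mathbf T\mathbf T^T)^{-1}\,\mathbf C\,(\mathbf I-\boldsymbol\Pi).$$
The tableau contains an identity submatrix, so $\|\mathbf T^T(\mathbf T\mathbf T^T)^{-1}\|_2\le1$. Hence $\|\mathbf X\|_*\le\|\mathbf C\|_*\le\sum_{j,e}|C_{je}|$, which proves (6).

Now follow the path with coordinates $\lambda_ie^{s\omega_i}$, where $0\le s\le1$ and $\omega_i=\ln(\mu_i/\lambda_i)$. With $S_\theta=\{i:\omega_i>\theta\}$, homogeneity gives
$$\frac{dF}{ds}=\int_{\mathbb R}\partial_{S_\theta}F\,d\theta.$$
Along the path, $T_{je}$ is a constant multiple of $\exp(s(\omega_{i(e)}-\omega_{i(e_j)})/2)$. By (6),
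$$\Big|\frac{dF}{ds}\Big|\le\sum_{j,e}|T_{je}|\,|\omega_{i(e)}-\omega_{i(e_j)}|=2\sum_{j,e}\Big|\frac{dT_{je}}{ds}\Big|.$$
Each $T_{je}$ is monotone in $s$, so integration finishes the proof. □

### A.4 Approximability Results in Subsection 4.2

We first record what switching programs can do. A *coefficient* is a real number determined by the bits computed so far. It has *cost $L$* if a fixed routine of length at most $L$ multiplies any given register by it. Applying the routine to $1$ places the coefficient itself in a register. We use four rules.

1. Constants and bits have cost one. Costs add under sums and products, with one extra instruction. Selecting a coefficient from a list by means of bits is a sum of products.
2. Consider a product of at most $k$ matrices of order at most $k$, with entries of cost $L$. Its entries have cost $O(k^3L)$, because we can apply the matrices successively to a vector of registers.
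3. A $k\times k$ determinant with entries of cost $L$ has cost $\mathrm{poly}(k)L$. Indeed, by [16], it is an entry of a product of $\mathrm{poly}(k)$ matrices of order $\mathrm{poly}(k)$, whose entries are $0$, $\pm1$, or entries of the original matrix. Rule 2 then applies.
4. Suppose registers $u,v$ satisfy $v>0$ and $0\le u/v\le2^k$, and let $\eta=2^{-k'}$. Binary long division uses $O(k+k')$ instructions to find the bits of an integer $N\ge0$ with $N\eta\le u/v\le(N+1)\eta$. The coefficient $N$ has cost $O(k+k')$.

*Proof of A. in Theorem 2.* Put $\ell=\log(1/\varepsilon)+\Lambda(\delta)$. Call a coefficient *cheap* if its cost is $\mathrm{poly}(n,d)\ell$. We nest the rules only a bounded number of times, so all the polynomials have absolutely bounded degree. By Lemma 1, it suffices to give a program of length $\mathrm{poly}(n,d)\ell$ and error $\varepsilon/2$ for inputs with distinct coordinates in $(0,1)$.

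Sort the input as $x_{\pi(1)}>\dots>x_{\pi(d)}$, with the conventions $x_{\pi(0)}=1$ and $x_{\pi(d+1)}=0$. For $0\le i\le d$, set
$$\mathbf v_i=\sum_{j=1}^i\mathbf e_{\pi(j)},\qquad \lambda_i=x_{\pi(i)}-x_{\pi(i+1)}>0.$$
Then $\sum_i\lambda_i=1$ and $f(\mathbf x)=F(\boldsymbol\lambda)$. The $\lambda_i$ are registers. The coordinates of $\mathbf v_i$ are bits, so the entries of $\mathbf A_i,\mathbf c_i$ are cheap.

It is enough to find a positive vector $\boldsymbol\mu$ with cheap entries such that
$$|F(\boldsymbol\mu)-F(\boldsymbol\lambda)|\le\varepsilon/4. \tag{8}$$
Indeed, Cramer's rule and rule 3 then give $F(\boldsymbol\mu)=P/Q\in[-1,1]$, with $P,Q$ cheap and $Q>0$. Long division of $P+Q$ by $Q$ computes this value within $\varepsilon/4$.

Below, each precision is the largest power of two satisfying the stated bound.

**The general class.** Round each $\lambda_i$ up to a positive multiple of $\eta\le\varepsilon\delta/(16n(d+1))$, using rule 4. Lemma 2 gives (8).

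**The Markov class.** Put $\lambda_i'=\lambda_i+2^{-k}$, where $2^{-k}\le\varepsilon\delta/(32n(d+1))$. By Lemma 2, this changes $F$ by at most $\varepsilon/8$.

Let $t=\lceil\log(k+2)\rceil$, and start with $u=\lambda_i'$. For $j=t-1,\dots,0$, compute the bit $\beta_j=\mathbf 1[2^{2^j}u\le2]$, and multiply $u$ by $2^{2^j}$ if this bit is one. At the end, $u\in(1,2]$ and
$$\lambda_i'=u\prod_j\big(1+\beta_j(2^{-2^j}-1)\big).$$
The product has cost $O(t)$, and $t=O(\log\log(1/\delta)+\log(nd/\varepsilon))$.

Round $u$ up with precision $\eta'\le\varepsilon/(24n^2(d+1))$. This yields a cheap $\mu_i$ with $1\le\mu_i/\lambda_i'\le1+\eta'$. The second part of Lemma 2 bounds the additional error by $\varepsilon/8$.

**The symmetric class.** We use only positive definiteness and $|F|\le1$, and proceed in four steps.

*Step 1: Rank-one terms.* Let $D_{i,j}>0$ be the leading principal minor of $\mathbf A_i$ of order $j$, with $D_{i,0}=1$. Define the $l$-th entry of $\mathbf a_{(i,j)}$ as the determinant with rows $1,\dots,j-1,l$ and columns $1,\dots,j$ of $\mathbf A_i$. The $LDL^T$ factorization reads
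$$\mathbf A_i=\sum_{j=1}^n\frac{\mathbf a_{(i,j)}\mathbf a_{(i,j)}^T}{D_{i,j-1}D_{i,j}}.$$
Let $\Delta$ be the product of these $n(d+1)$ denominators, and let $w_e$ be the product of all but the $e$-th. This gives (3) with $|E|=n(d+1)$. The $w_e$ and the entries of the $\mathbf a_e$ are cheap.

*Step 2: A bounded tableau.* For $j=1,\dots,n$, choose $e_j$ to maximize
$$\lambda_{i(e)}\,w_e\,\det\mathrm{Gram}(\mathbf a_{e_1},\dots,\mathbf a_{e_{j-1}},\mathbf a_e).$$
Each candidate is a register times a cheap coefficient, so comparisons find the maximum. We store each chosen index in bits. Every Gram determinant is built directly from Step 1, so the nesting depth does not grow with $j$.

This rule chooses the column of $\mathbf V(\boldsymbol\lambda)$ farthest from the span of the earlier choices. Since $\mathbf V$ has rank $n$, the chosen columns form a basis. Express all columns in its Gram–Schmidt orthonormal basis, obtaining a matrix $\mathbf R$. Then $\mathbf R_{\mathcal B}$ is upper triangular and $|R_{je}|\le R_{je_j}$. Back substitution in $\mathbf R_{\mathcal B}\mathbf T=\mathbf R$ gives
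$$|T_{je}(\boldsymbol\lambda)|\le1+\sum_{l>j}|T_{le}(\boldsymbol\lambda)|,\qquad\text{hence}\qquad |T_{je}(\boldsymbol\lambda)|\le2^{n-j}.$$

*Step 3: Measuring the tableau.* For every positive $\boldsymbol\mu$, Cramer's rule gives
$$T_{je}(\boldsymbol\mu)^2=\frac{p_{je}\,\mu_{i(e)}}{q_j\,\mu_{i(e_j)}}.$$
Here $q_j=w_{e_j}\det(\mathbf a_{e_1},\dots,\mathbf a_{e_n})^2>0$. The number $p_{je}\ge0$ is the same expression with $e_j$ replaced by $e$. Both are cheap.

Take $\eta\le(\varepsilon/(8n^2(d+1)))^2$. By Step 2 and rule 4, we can compute cheap integers $N_{je}$ such that $\boldsymbol\mu=\boldsymbol\lambda$ satisfies
$$N_{je}\eta\,q_j\mu_{i(e_j)}\le p_{je}\mu_{i(e)}\le(N_{je}+1)\eta\,q_j\mu_{i(e_j)}\qquad\text{for all }j,e. \tag{9}$$
The sign of $T_{je}$ does not depend on $\boldsymbol\mu$. So every positive solution of (9) has $|T_{je}(\boldsymbol\mu)-T_{je}(\boldsymbol\lambda)|\le\sqrt\eta$. There are $n^2(d+1)$ entries, and Lemma 3 gives (8).

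*Step 4: A cheap solution of (9).* Each inequality has the form $\alpha\mu_i\le\alpha'\mu_{i'}$, with cheap $\alpha,\alpha'\ge0$ and indices given by bits. Test whether $\alpha>0$. If not, replace the inequality by $\mu_0\le\mu_0$. All coefficients are now positive, because $\boldsymbol\lambda$ is a positive solution.

Multiply each inequality by the left coefficients of all the others. They now have the form $\bar\alpha\mu_i\le\bar\alpha'\mu_{i'}$, with a common left coefficient $\bar\alpha$. Regard such an inequality as an arc $i\to i'$ of weight $\bar\alpha'/\bar\alpha$. Since $\boldsymbol\lambda$ is feasible, the product of the weights around every cycle is at least one.

Run the multiplicative Bellman–Ford recursion
$$\mu_i^0=1,\qquad \mu_i^{t+1}=\min\Big\{\bar\alpha\mu_i^t,\ \min_{i\to i'}\bar\alpha'\mu_{i'}^t\Big\}.$$
Then $\mu_i^t/\bar\alpha^t$ is the least product along a walk of at most $t$ arcs starting at $i$. There are $d+1$ vertices, so these values have stabilized by $t=d$. Consequently $\boldsymbol\mu^d$ is a positive solution of (9).

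The program runs this recursion in registers and records each minimizing choice in bits. Given those bits, $\boldsymbol\mu^{t+1}=\mathbf K_t\boldsymbol\mu^t$, where each row of $\mathbf K_t$ has one nonzero entry, selected from $\bar\alpha$ and the $\bar\alpha'$. Thus $\boldsymbol\mu^d=\mathbf K_{d-1}\cdots\mathbf K_0\mathbf 1$ is cheap by rule 2. This establishes (8) and completes the proof. □

*Proof of Proposition 1.* **Lower bound.** By induction over the neurons, an FNN with $k$ neurons and weights bounded by $R$ is $(1+R)^{k+1}$-Lipschitz in $x_1$. The target (5), which belongs to every class, changes by $1/2$ on an interval of length $\delta/(1-\delta)\le2\delta$. Therefore
$$(1+R)^{k+1}\ge\frac{1/2-2\varepsilon}{2\delta}\ge\frac1{8\delta}.$$

**Upper bound.** It suffices to use weights bounded independently of $\delta$. Duplicating neurons, inputs and the constant $1$ then brings the weights into $[-1,1]$, at a constant factor in size.

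We use the following result of Yarotsky [5]. For $0<\eta<1/2$, squaring on $[0,1]$ can be approximated within $\eta$ by $O(\log(1/\eta))$ neurons with absolutely bounded weights. By polarization and chains of doublings, products on $[-H,H]^2$, for $H\ge1$, take $O(\log(H/\eta))$ such neurons.

Write $f=P/Q$ with $Q=2^{-n}\det\mathbf A$. The eigenvalues of $\mathbf A$ lie within $1-\delta$ of $1$. Hence $2^{-J}\le Q\le1$ and $|P|\le Q$, where $J=\lceil n\log(2/\delta)\rceil$. The coefficients of $P$ and $Q$ are thus bounded in terms of $n$ and $d$.

Let $\eta$ be a small constant multiple of $\varepsilon$. With $O(J)$ neurons, compute approximations $\hat P\in[-1,1]$ and $\hat Q\in[2^{-J},1]$ with error at most $\eta2^{-J}$. Set
$$s=\max_{0\le j\le J}2^j(2-2^j\hat Q).$$
The numbers $2^j\hat Q$ come from a chain of doublings. Then $s=s_0$, where $s_J=2-2^J\hat Q$ and $s_j=\max(2-2^j\hat Q,\,2s_{j+1})$. This takes $O(J)$ neurons with bounded weights.

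Some $2^j\hat Q$ lies in $[1/2,1]$, so $3/4\le s\hat Q\le1$ and $s\le2^J$. Two product networks of size $O(J)$ now give $sP$ and $sQ$ within $2\eta$. Finally, apply a fixed network approximating $(u,v)\mapsto u/v$ within $\varepsilon/2$ on $[-2,2]\times[1/2,2]$. The total size is $O(\log(1/\delta))$. □
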